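\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}

\title{Relative Backward Stability of Conjugate Gradients:\\
A Multiplicative Greenbaum Theorem, Precision Bounds,\\
and an Exact Lanczos Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward-error analyses of symmetric Krylov methods allow each eigenvalue
of $A$ to move by a multiple of $u\|A\|$, where $u$ is the unit roundoff.
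They cannot guarantee positive definiteness once the condition number
$\kappa$ reaches $1/u$. We prove a multiplicative backward-error theorem
for the Hestenes--Stiefel Conjugate Gradient (CG) method. Let $A$ be
symmetric positive definite of order $n$, and let $\chi$ be a condition
number measured after diagonal scaling, equal to one for every diagonal
matrix. Assume that there is no underflow or overflow and that $knu\chi$
is below an absolute constant. The coefficients computed in $k$ steps are
then exactly those of CG on a larger matrix whose eigenvalues agree with
those of $A$ to \emph{relative} accuracy $O(knu\chi)$. Residual norms agree
to the same relative accuracy. These bounds do not involve $\kappa$.

For a fixed tolerance in the energy norm and bounded $\chi$, it follows
that $\frac12\log_2\kappa+O(\log\log(4n\kappa))$ significand bits suffice
for convergence in $O(\sqrt\kappa)$ steps with pairwise summation. In fixed
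dimension, $O(\log\log(4\kappa))$ bits suffice. In the standard relative
error model, the coefficient $\frac12$ and the double logarithm are both
necessary. The three-term Lanczos recurrence has no such property. We give
an exactly representable diagonal system with $u\kappa\le8$ that CG solves
in three updates, while the Lanczos vectors cycle and every Galerkin
approximation that exists has relative error greater than $3/5$.
\end{abstract}

\section{Introduction}

Consider a linear system $Ax=b$ with $A\in\R^{n\times n}$ symmetric positive
definite and $b\ne0$. Write $x_*=A^{-1}b$, let
$\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues, and put
$\kappa=\lambda_n/\lambda_1$. Throughout, $\|\cdot\|$ is the Euclidean norm
or the induced operator norm, and $\|x\|_B=(x^TBx)^{1/2}$ for positive
definite $B$. In exact arithmetic and with a zero initial approximation,
the Conjugate Gradient (CG) method \cite{HS} and the Lanczos--Galerkin
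method produce the same iterates. These satisfy
\begin{equation}
 \frac{\|x_*-x_k\|_A}{\|x_*\|_A}
 \le\min_{\deg\pi\le k,\ \pi(0)=1}\ \max_i|\pi(\lambda_i)|.
 \label{eq:exact}
\end{equation}

Greenbaum \cite{G89}, building on the work of Paige \cite{P80}, explained
what remains of \eqref{eq:exact} after rounding. The computed recurrence
is an exact recurrence for a larger matrix, with eigenvalues in short
intervals about the $\lambda_i$. Paige later gave an augmented formulation
\cite{P10}. Chen \cite{Chen} iterated that augmentation and obtained a model
within $\operatorname{poly}(k)\,\eps\|A\|$ of a direct sum of copies of $A$,
where $\eps$ is the accuracy of the basic vector operations.
Sinha \cite{Sinha} extended the construction to blocks of varying size.
The intervals in these results have a common width proportional to $\|A\|$.
The lowest one contains zero when $u\kappa$ is of order one, where $u$ is
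the unit roundoff. The precision bound of Musco, Musco, and Sidford
\cite{MMS} for inversion and the CG analysis of Bake, Carson, and Ma
\cite{BCM} also require $u\kappa$ to be small.

Three exact rounding examples in \cite{Sinha} show that $u\kappa$ does not
decide the outcome by itself. Steepest descent cycles on a diagonal matrix
with $u\kappa=8$. CG has a zero first denominator on a full $2\times2$
matrix with $u\kappa\le81/8$. Yet CG finds the exact solution of a diagonal
system with $\kappa\ge16/u^2$, for which the second Lanczos matrix is
singular. We ask whether this success is an accident of the data. More
precisely, we ask whether the intervals for CG can be made \emph{relative},
with a width proportional to the eigenvalue that each one encloses.

The answer depends on diagonal scaling. With $|\cdot|$ denoting entrywise
absolute values, define
\begin{equation}
 \chi=\inf_D\ \bigl\|\,|A_D|\,\bigr\|\,\|A_D^{-1}\|,
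 \qquad A_D=D^{-1}AD^{-1},
 \label{eq:chi}
\end{equation}
where $D$ ranges over positive diagonal matrices. Then $\chi\ge1$, and
$\chi=1$ when $A$ is diagonal. If $A=DBD$, then $\chi$ is at most $\sqrt n$
times the condition number of $B$, however widely the entries of $D$ vary.
Scaled condition numbers govern the accuracy of Cholesky factorization
\cite[Chap.~10]{Higham}, and Demmel and Veseli\'c \cite{DV} used them to
separate Jacobi's eigenvalue method from the QR algorithm. We obtain a
similar separation between CG and Lanczos. The algorithm is unpreconditioned
CG, and the scaling appears only in its analysis.

Our main result, Theorem~\ref{thm:main}, assumes the standard relative error
model and that $knu\chi$ is below an absolute constant. It shows that the
coefficients of $k$ computed steps are those of exact CG for
\[
 \widehat A=\widehat S^T\widehat S,\qquad
 \widehat S=L\,(I\otimes A^{1/2})\,R,\qquad
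 \|L-I\|+\|R-I\|=O(knu\chi),
\]
with right-hand side $\col(b,0,\ldots,0)$. This is a multiplicative
perturbation in the sense of Eisenstat and Ipsen \cite{EI}. The bound
\eqref{eq:exact} therefore holds, up to a factor three and an additive term
$O(knu\chi)$, with each $\lambda_i$ replaced by a relative interval.

The linear dependence on $k$ cannot be improved in this model, and it
determines the precision needed for convergence. For bounded $\chi$ and a
fixed tolerance, CG retains the Chebyshev rate up to $\kappa\approx u^{-2}$,
apart from logarithmic factors when sums are formed pairwise. In fixed
dimension the required number of bits is doubly logarithmic in $\kappa$.
For diagonal matrices of order two, it is $\log_2\log_2\kappa+O(1)$. The
lower bounds behind these statements concern admissible errors in the model,
rather than a particular rounding rule. The results also bear on Problems
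2.15 and 2.16 of \cite{Simons}, which ask when the recursive residual becomes
small and whether CG and Lanczos behave alike.

We begin with an exact example. We then write both CG updates as one
recurrence in $A^{1/2}$ and identify a determinant that this recurrence
nearly conserves. Control of the determinant allows each rounding error to
be moved into a factor close to the identity.

\section{Floating-point model and algorithms}

Let $u=2^{-p}$ with $p\ge2$. Except in Section~\ref{sec:example}, we assume
only the relative error model
\begin{equation}
 \fl(x\circ y)=(x\circ y)(1+t),\qquad |t|\le u,\qquad
 \circ\in\{+,-,\times,/\}.
 \label{eq:model}
\end{equation}
Underflow and overflow are thus excluded. Put $\gamma_s=su/(1-su)$.
Suppose that each term of an inner product, or of a row of a matrix-vector
product, passes through at most $d$ rounded operations, counting its
multiplication. We may take $d=n$ for any summation order and
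$d=1+\lceil\log_2n\rceil$ for pairwise summation \cite[Chaps.~3--4]{Higham}.

The Hestenes--Stiefel recurrence starts from $x_0=0$ and $r_0=p_0=b$.
It stops if $r_j=0$, and otherwise computes
\begin{equation}
\begin{aligned}
 q_j&=\fl(Ap_j),&
 a_j&=\fl\bigl(\fl(r_j^Tr_j)/\fl(q_j^Tp_j)\bigr),\\
 x_{j+1}&=\fl(x_j+a_jp_j),&
 r_{j+1}&=\fl(r_j-a_jq_j),\\
 b_{j+1}&=\fl\bigl(\fl(r_{j+1}^Tr_{j+1})/\fl(r_j^Tr_j)\bigr),\qquad&
 p_{j+1}&=\fl(r_{j+1}+b_{j+1}p_j).
\end{aligned}
\label{eq:cg}
\end{equation}
Products in vector updates are rounded before they are added.

Let $S=A^{1/2}$ and define
\begin{equation}
 N=\min\{n,\,1+\lfloor\log_{16}\kappa\rfloor\},\qquad
 \omega=u\,(d\chi+N\sqrt\chi\,)\le2nu\chi.
 \label{eq:omega}
\end{equation}
The spectrum of $S$ is covered by $N$ intervals of the form
$[\tau/2,2\tau]$. All constants hidden by $O(\cdot)$ in the proofs are
absolute. We measure errors simultaneously in the family of norms
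\[
 \|x\|_\sigma=(x^TG_\sigma x)^{1/2},\qquad
 G_\sigma=(A+\sigma^2I)^{-1},\qquad \sigma>0.
\]

\begin{lemma}[Componentwise errors in scaled norms]
\label{lem:scaled}
Suppose $|E|\le t|A|$, and let $\Delta$ be diagonal with $\|\Delta\|\le t$.
Then
\[
 \|S^{-1}ES^{-1}\|\le t\chi,\qquad
 \|S\Delta S^{-1}\|=\|S^{-1}\Delta S\|\le t\sqrt\chi.
\]
If $B=\Delta$ or $B=S\Delta S^{-1}$, then
$\|Bx\|_\sigma\le t\sqrt\chi\,\|x\|_\sigma$ for all $x$ and $\sigma>0$.
\end{lemma}

\begin{proof}
We have $\|DS^{-1}\|^2=\|A_D^{-1}\|$ and $\|SD^{-1}\|^2=\|A_D\|$.
The first two bounds follow from
\[
 S^{-1}ES^{-1}=(S^{-1}D)(D^{-1}ED^{-1})(DS^{-1}),\qquad
 S\Delta S^{-1}=(SD^{-1})\Delta(DS^{-1}),
\]
after taking the infimum over $D$. For either choice of $B$, both $B$ and
$S^{-1}BS$ have norm at most $t\sqrt\chi$. Hence $BB^T\preceq t^2\chi I$
and $BAB^T\preceq t^2\chi A$. Adding these inequalities gives
$BG_\sigma^{-1}B^T\preceq t^2\chi G_\sigma^{-1}$, which is equivalent to
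$\|G_\sigma^{1/2}BG_\sigma^{-1/2}\|\le t\sqrt\chi$.
\end{proof}

\section{CG and Lanczos on a diagonal system}
\label{sec:example}

In this section the arithmetic is binary with a $p$-bit significand and
rounding to nearest. The Lanczos process starts from $v_0=0$ and $z_0=b$.
For $j\ge1$ it evaluates, with every operation rounded,
\[
 \beta_j=(z_{j-1}^Tz_{j-1})^{1/2},\quad v_j=z_{j-1}/\beta_j,\quad
 w_j=Av_j-\beta_jv_{j-1},\quad \alpha_j=v_j^Tw_j,\quad
 z_j=w_j-\alpha_jv_j.
\]
Let $T_m$ be the symmetric tridiagonal matrix with diagonal
$\alpha_1,\ldots,\alpha_m$ and off-diagonal $\beta_2,\ldots,\beta_m$.
The Galerkin approximation is $x_m^{\rm lan}=[v_1\ \cdots\ v_m]y$, where
$T_my=\beta_1e_1$. We allow this system to be solved and this product to be
formed exactly. The Lanczos notation is local to this section.

\begin{theorem}[A Lanczos cycle on a system solved by CG]
\label{thm:example}
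Let $H=2^{\lceil(p+2)/2\rceil}$ and $h=1/H$, and assume that $h^4$ and $2H^2$
are normal numbers. Consider
\[
 A=\diag(h^2,1),\qquad b=(1,H)^T,\qquad u\kappa\in\{4,8\}.
\]
The recurrence \eqref{eq:cg} gives $x_3=A^{-1}b$ and $r_3=0$.
The Lanczos process never terminates, and $v_{j+2}=-v_j$ for $j\ge2$.
If $3$ divides $m$, the system $T_my=\beta_1e_1$ is inconsistent.
For every other $m\ge1$,
\[
 \|x_*-x_m^{\rm lan}\|_A>\tfrac35\|x_*\|_A.
\]
\end{theorem}

\begin{proof}
Since $h^2\le u/4$, each of $1\pm h^2$, $1+2h^2$, and $1+h^4$ rounds to one.
Every inexact operation below is one of these, multiplied by a signed power
of two. The CG states are
\[
\begin{array}{c|c|c|c|c|c}
j&x_j&r_j&p_j&a_j&b_{j+1}\\ \hline
0&(0,0)&(1,H)&(1,H)&1&h^2\\
1&(1,H)&(1,0)&(1,h)&H^2/2&H^2/4\\
2&(H^2/2,\,3H/2)&(1/2,\,-H/2)&(H^2/4,\,-H/4)&2&0\\
3&(H^2,H)&(0,0)&&&
\end{array}
\]
The first Lanczos states are
\[
\begin{array}{c|c|c|c|c|c}
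j&\beta_j&v_j&w_j&\alpha_j&z_j\\ \hline
1&H&(h,1)&(h^3,1)&1&(-h,0)\\
2&h&(-1,0)&(-2h^2,-h)&2h^2&(0,-h)\\
3&h&(0,-1)&(h,-1)&1&(h,0)\\
4&h&(1,0)&(h^2,h)&h^2&(0,h)
\end{array}
\]
Thus $(v_4,v_5)=-(v_2,v_3)$ and $\beta_5=\beta_3$. Steps three and four
repeat indefinitely with alternating signs.

It follows that $T_m=\Lambda T_m'\Lambda$, where
$\Lambda=\diag(1,h,1,h,\ldots)$ and $T_m'$ has unit off-diagonal entries and
diagonal $1,2,1,1,\ldots$. The determinants of $T_m'$ are
$1,1,0,-1,-1,0,\ldots$, with period six. A null vector of an unreduced
tridiagonal matrix has a nonzero first entry, so the system is inconsistent
when $3$ divides $m$.

Otherwise $y=H\Lambda^{-1}y'$ with $T_m'y'=e_1$. The determinants obtained
by deleting the first row and column of $T_m'$ are $1,2,1,-1,-2,-1,\ldots$.
Cramer's rule gives $|y_1'|\le2$ and $|y_m'|=1$. The relation
$Av_j=\beta_jv_{j-1}+\alpha_jv_j+\beta_{j+1}v_{j+1}$ is exact for $j\ge2$
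and has defect $(h^3,0)^T$ for $j=1$. Since $\beta_1v_1=b$,
\[
 b-Ax_m^{\rm lan}=-hy_mv_{m+1}-y_1(h^3,0)^T.
\]
For even $m$, the second component has modulus $H$. For odd $m$, the first
has modulus at least $1-2h^2\ge7/8$. In both cases the $A^{-1}$-norm is at
least $7H/8$, while $\|x_*\|_A=\sqrt2\,H$.
\end{proof}

The range assumption holds in binary32 and binary64. The data are those of
\cite[Theorem~3]{Sinha} with a larger first eigenvalue. That construction
exhibits one singular Lanczos matrix at $\kappa\ge16/u^2$, whereas the
present failure persists at every step and occurs at $\kappa\le8/u$.
Since $T_3$ is singular, no positive definite matrix of any order reproduces
the computed Lanczos coefficients, although $\chi=1$.

Other differences between the two methods have been observed. Bai and Freund
\cite{BF} use coupled recurrences to keep a projected matrix positive
definite, and \v Simonov\'a and Tich\'y \cite{ST22} give structured inputs
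on which Lanczos makes no rounding errors. We next describe the general
property of CG that the example reflects.

\section{A multiplicative backward error for CG}

\subsection{Relative rounding errors in one step}

Exact CG is a bidiagonalization of $S$, as in the derivation of LSQR
\cite{PS}. To keep this form under rounding, define the unit vectors and
coefficients
\[
 v_{2j}=(-1)^j\frac{r_j}{\|r_j\|},\quad
 v_{2j+1}=(-1)^j\frac{Sp_j}{\|p_j\|_A},\quad
 \widehat\beta_{2j+1}=\frac1{\sqrt{a_j}},\quad
 \widehat\beta_{2j+2}=\sqrt{\frac{b_{j+1}}{a_j}}.
\]
These are exact functions of the stored quantities.

\begin{lemma}[A common form for the two CG updates]
\label{lem:local}
There are absolute constants $\omega_0,C_0>0$ with the following property.
Let $\omega\le\omega_0$ and $\eps=C_0\omega$. Suppose that the first $\ell$
vectors in the list $r_0,p_0,r_1,p_1,\ldots$ are nonzero. If the next vector
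is zero, let $v_\ell$ be any unit vector. There are scalars
$\beta_1,\ldots,\beta_\ell\ge0$ and vectors $g_i,w_i'$ such that, with
$w_0=0$ and $w_i=\beta_iv_{i-1}$,
\begin{equation}
 S(v_i+g_i)=w_i'+\beta_{i+1}v_{i+1},\qquad
 v_i^Tg_i=0,\qquad \|g_i\|\le\eps
 \label{eq:rec}
\end{equation}
for $0\le i<\ell$. Moreover,
\begin{equation}
 w_i'=(1+t_i)w_i+f_i,\qquad |t_i|\le\eps,\qquad
 \|f_i\|_\sigma\le\frac\eps N\|w_i\|_\sigma\quad(\sigma>0).
 \label{eq:adm}
\end{equation}
If the next vector is zero, then $\beta_\ell=0$. Every other $\beta_i$ is
positive and satisfies $|\log(\beta_i/\widehat\beta_i)|\le\eps$.
\end{lemma}

\begin{proof}
The stored denominator of $a_j$ is $p_j^T(A+E)p_j$ with
$|E|\le\gamma_{2d}|A|$. By Lemma~\ref{lem:scaled}, it is positive when
$p_j\ne0$, and
\begin{equation}
 a_j=(1+O(\omega))\frac{\|r_j\|^2}{\|p_j\|_A^2},\qquad
 b_{j+1}=(1+O(\omega))\frac{\|r_{j+1}\|^2}{\|r_j\|^2}.
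 \label{eq:coef}
\end{equation}
The vector updates have the form
\begin{equation}
 r_{j+1}=(I+\Delta_j)r_j-a_j(A+E_j)p_j,\qquad
 p_j=(I+\Delta_j')r_j+b_j(I+\Delta_j'')p_{j-1},
 \label{eq:updates}
\end{equation}
where $|E_j|\le\gamma_{d+2}|A|$ and the three other perturbations are diagonal
with norm at most $\gamma_2$. The term in $p_{-1}$ is absent. Rearranging
and normalizing gives
\begin{align*}
 S(I+S^{-1}E_jS^{-1})v_{2j+1}
 &=\frac{\|r_j\|}{a_j\|p_j\|_A}(I+\Delta_j)v_{2j}
  +\frac{\|r_{j+1}\|}{a_j\|p_j\|_A}v_{2j+2},\\
 S(I+\Delta_j')v_{2j}
 &=\frac{b_j\|p_{j-1}\|_A}{\|r_j\|}(I+S\Delta_j''S^{-1})v_{2j-1}
  +\frac{\|p_j\|_A}{\|r_j\|}v_{2j+1}.
\end{align*}
Both identities read
$S(I+F_i)v_i=\beta_i^-(I+B_i)v_{i-1}+\beta_{i+1}^+v_{i+1}$.
By \eqref{eq:coef}, each nonzero $\beta_i^\pm$ equals
$(1+O(\omega))\widehat\beta_i$. Lemma~\ref{lem:scaled} gives
$\|F_i\|=O(\omega)$ and $\|B_ix\|_\sigma=O(\omega/N)\|x\|_\sigma$.
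Divide the identity by $v_i^T(I+F_i)v_i=1+O(\omega)$, and define $v_i+g_i$,
$w_i'$, and $\beta_{i+1}$ from the three resulting terms. Then
\eqref{eq:rec} holds, and $w_i'=(1+t_i)(I+B_i)w_i$ with $t_i=O(\omega)$.
This proves \eqref{eq:adm}.
\end{proof}

In the next two subsections we assume \eqref{eq:rec}, \eqref{eq:adm}, and
\begin{equation}
 \ell\eps\le1/300.
 \label{eq:small}
\end{equation}
We will often use the consequence
$\|w_i'-w_i\|_\sigma\le2\eps\|w_i\|_\sigma$ of \eqref{eq:adm}.

\subsection{A nearly conserved determinant}

For $w,v\in\R^n$ and $\sigma>0$, define
\[
 s_\sigma(w,v)=w^TSG_\sigma v,\qquad
 \rho_\sigma(w,v)=\sigma\|w\|_\sigma\|v\|_\sigma,\qquad
 \Phi_\sigma=\bigl((1-2s_\sigma)^2+4\rho_\sigma^2\bigr)^{1/2}.
\]
For $B=S-2wv^T$, we have
\begin{equation}
 \Phi_\sigma(w,v)^2=\frac{\det(B^TB+\sigma^2I)}{\det(A+\sigma^2I)}.
 \label{eq:det}
\end{equation}
Indeed, the numerator is the determinant of
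$\bigl[\begin{smallmatrix}\sigma I&B\\-B^T&\sigma I\end{smallmatrix}\bigr]$.
This is a rank-two modification of the same matrix with $S$ in place of $B$,
whose inverse is
$\bigl[\begin{smallmatrix}\sigma G_\sigma&-SG_\sigma\\
SG_\sigma&\sigma G_\sigma\end{smallmatrix}\bigr]$.
The matrix determinant lemma therefore gives the ratio as
\[
 \det\begin{bmatrix}1-2s_\sigma&-2\sigma\|v\|_\sigma^2\\
 2\sigma\|w\|_\sigma^2&1-2s_\sigma\end{bmatrix}.
\]

\begin{lemma}[Drift of the determinant]
\label{lem:drift}
For every $\sigma>0$,
\begin{align}
 |\Phi_\sigma(w_i,v_i)-1|&\le8i\eps&&(0\le i\le\ell),
 \label{eq:drift}\\
 |s_\sigma(w_i',v_i)-s_\sigma(w_i,v_i)|&\le3\eps&&(0\le i<\ell).
 \label{eq:sdrift}
\end{align}
Let $\eta_i=w_i^TS^{-1}v_i$. Then $|\eta_i|\le3i\eps$ for even $i\le\ell$,
and $|1-\eta_i|\le3i\eps$ for odd $i\le\ell$.
\end{lemma}

\begin{proof}
Since $w_0=0$, \eqref{eq:drift} holds at $i=0$. Suppose it holds at some
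$i<\ell$ for all $\sigma$, and omit the index $i$. Then
$\Phi_\sigma(w,v)\le5/4$, so $|s_\sigma|\le9/8$ and $\rho_\sigma\le5/8$.

Divide the eigenvalues of $S$ into at most $N$ groups, each contained in an
interval $[\tau/2,2\tau]$. If $P$ is the spectral projector of a group, then
\[
 \|G_\tau^{-1}SG_\sigma P\|
 \le\max_{\tau/2\le\mu\le2\tau}\frac{\mu^2+\tau^2}{\mu}=\frac52\tau.
\]
Consequently,
\[
 |f^TSG_\sigma Pv|\le\tfrac52\tau\|f\|_\tau\|v\|_\tau
 \le\frac{5\eps}{2N}\rho_\tau(w,v)\le\frac{25\eps}{16N}.
\]
Summing over the groups and adding $|ts_\sigma|\le9\eps/8$ proves
\eqref{eq:sdrift}. Replacing $w$ by $w'$ changes $\rho_\sigma$ by at most
$2\eps\rho_\sigma\le5\eps/4$. It therefore changes $\Phi_\sigma$ by at most
$2(9+25/16)^{1/2}\eps=13\eps/2$.

Now put $Y=I-2(v+g)v^T$. Equation \eqref{eq:rec} gives
\begin{equation}
 (S-2w'v^T)\,Y=S-2\beta_{i+1}v_{i+1}v_i^T=(S-2w_{i+1}v_{i+1}^T)^T.
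 \label{eq:reflect}
\end{equation}
The matrix $Y$ is its own inverse. Its singular values are one, apart from
the pair $(1+\|g\|^2)^{1/2}\pm\|g\|$, whose product is one. Every exterior
power $\wedge^lY$ thus has norm at most $e^\eps$. Since
\[
 \det(B^TB+\sigma^2I)=\sum_{l=0}^n\sigma^{2(n-l)}\|\wedge^lB\|_F^2,
\]
equations \eqref{eq:det} and \eqref{eq:reflect} show that
$\Phi_\sigma(w_{i+1},v_{i+1})$ is within a factor $e^{\pm\eps}$ of
$\Phi_\sigma(w',v)$. This contributes a change of at most $3\eps/2$ and
completes the induction.

Finally, multiplying \eqref{eq:rec} by $v_i^TS^{-1}$ gives
$\eta_{i+1}=1-w_i'^TS^{-1}v_i$. Letting $\sigma\to0$ in \eqref{eq:sdrift}
yields $|\eta_{i+1}-(1-\eta_i)|\le3\eps$, and $\eta_0=0$.
\end{proof}

Without rounding, $Y$ is a reflection and \eqref{eq:reflect} preserves
singular values. Factorizations of this kind underlie the discrete
integrable systems of Moser and Veselov \cite{MV}. The number $\eta_{2j}$ is
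a multiple of $p_{j-1}^Tr_j$, the local orthogonality term analyzed by
Strako\v s and Tich\'y \cite{ST02}. Lemma~\ref{lem:drift} controls a
corresponding quantity at every spectral scale $\sigma$.

\subsection{Enlarged operators and multiplicative perturbations}

We use infinitely many copies of $\R^n$ for now, and reduce to finitely many
at the end. For $i\ge0$, let $\cH_i$ be the Hilbert space whose elements $x$
consist of scalar coordinates $x^{(l)}$, with $0\le l<i$ and
$l\equiv i\pmod2$, and a square-summable sequence $x_0,x_1,\ldots\in\R^n$.
Thus $\cH_0=\cH_1=\ell^2\otimes\R^n$. In this subsection, $x_m$ refers to this
sequence and not to a CG iterate.

For $x\in\cH_i$ and $y\in\cH_{i+1}$, write $z^{(l)}$ for whichever of
$x^{(l)}$ and $y^{(l)}$ exists. Define $M_i\colon\cH_i\to\cH_{i+1}$ by
\begin{equation}
 \langle y,M_ix\rangle=\sum_{l=1}^{i-1}\beta_lz^{(l-1)}z^{(l)}
 +\sum_{m\ge0}\bigl[y_m^TSx_m+(\zeta_{m-1}-\zeta_m)\xi_m\bigr],
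 \label{eq:M}
\end{equation}
where
\[
 \xi_m=v_i^Tx_m,\qquad \zeta_m=w_i^Ty_m\quad(m\ge0),\qquad
 \zeta_{-1}=\beta_iy^{(i-1)}.
\]
For $i=0$ we set $\zeta_{-1}=0$, so that $M_0=I\otimes S$. Let $M_i'$ be
defined in the same way, with $\zeta_m=w_i'^Ty_m$ for $m\ge0$ and with
$\zeta_{-1}$ unchanged. The first sum in \eqref{eq:M} is the bidiagonal
matrix computed so far. The second couples it to a chain of copies of $S$.

\begin{lemma}[Advancing the enlarged operator]
\label{lem:advance}
For $0\le i<\ell$, there are $W_i,O_i\colon\cH_{i+2}\to\cH_i$ such that $O_i$
is orthogonal, $\|W_i-O_i\|\le2\eps$, and
\[
 M_i'W_i=M_{i+1}^T.
\]
The operator $O_i$ preserves the scalar coordinates with $l<i$, and sends
the $i$th coordinate vector to the sequence $(v_i,0,0,\ldots)$.
\end{lemma}

\begin{proof}
For $\bar x\in\cH_{i+2}$, put $\bar\xi_m=v_i^T\bar x_m$ for $m\ge0$ and
$\bar\xi_{-1}=\bar x^{(i)}$. Define $x=W_i\bar x$ by keeping the scalar
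coordinates with $l<i$ and setting
\[
 x_m=\bar x_m+(\bar\xi_{m-1}-\bar\xi_m)(v_i+g_i).
\]
Define $O_i$ by the same formula with $g_i=0$. It shifts the components along
$v_i$ by one place and is orthogonal. Also $\|W_i-O_i\|\le2\|g_i\|$.

Since $v_i^Tg_i=0$, we have $\xi_m=\bar\xi_{m-1}$. By \eqref{eq:rec}, the
$m$th bracket in $\langle y,M_i'x\rangle$ equals
\[
 y_m^TS\bar x_m
 +\beta_{i+1}(\bar\xi_{m-1}-\bar\xi_m)\,v_{i+1}^Ty_m
 +(\zeta_{m-1}\bar\xi_{m-1}-\zeta_m\bar\xi_m).
\]
The first two terms form the $m$th bracket of
$\langle\bar x,M_{i+1}y\rangle$. The last terms sum to
$\zeta_{-1}\bar\xi_{-1}=\beta_iy^{(i-1)}\bar x^{(i)}$, which is the new term
of the finite sum.
\end{proof}

The shift $O_i$ is a one-step version of the augmentation used by Paige
\cite{P10} and iterated by Chen \cite{Chen}. It remains to compare $M_i'$
with $M_i$. A bound on the norm of their difference would give only absolute
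intervals. The next lemma gives a bound that decreases with the scale of the
vectors on which the difference is tested.

\begin{lemma}[An estimate at every scale]
\label{lem:bilinear}
Fix $i<\ell$ and write $M=M_i$ and $M'=M_i'$. For $x\in\cH_i$,
$y\in\cH_{i+1}$, and $\sigma>0$, put
\[
 \nu=(\|Mx\|^2+\sigma^2\|x\|^2)^{1/2},\qquad
 \nu'=(\|M'^Ty\|^2+\sigma^2\|y\|^2)^{1/2}.
\]
Then, with $c=17\eps$,
\begin{equation}
 |\langle y,(M'-M)x\rangle|\le c\,\nu\nu'/\sigma.
 \label{eq:bilinear}
\end{equation}
\end{lemma}

\begin{proof}
Omit the index $i$, and put $s=s_\sigma(w,v)$ and $s'=s_\sigma(w',v)$.
Use the sequence $\zeta_m$ belonging to $M'$. For $m\ge0$, define
$\dot\xi_m=\xi_{m+1}-\xi_m$ and $\dot\zeta_m=\zeta_{m-1}-\zeta_m$. Norms of
scalar sequences are $\ell^2$-norms. From \eqref{eq:M},
\begin{equation}
\begin{gathered}
 (Mx)_m=Sx_m+\dot\xi_mw,\qquad (M'^Ty)_m=Sy_m+\dot\zeta_mv,\\
 \langle y,(M'-M)x\rangle=\sum_{m\ge0}\dot\xi_m\,(w'-w)^Ty_m.
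\end{gathered}
\label{eq:rows}
\end{equation}
The block rows $G_\sigma^{1/2}[\,\sigma I\ \ {\pm S}\,]$ have norm one.
Applying this fact to $\sigma\dot\xi_mw=\sigma(Mx)_m-S(\sigma x_m)$, and to
the corresponding expression for $\sigma\dot\zeta_mv$, gives
\begin{equation}
 \|\dot\xi\|\,\|w\|_\sigma\le\nu/\sigma,\qquad
 \|\dot\zeta\|\,\|v\|_\sigma\le\nu'/\sigma.
 \label{eq:first}
\end{equation}
Next set
\begin{align*}
 \widetilde x_m&=x_m+\dot\xi_mSG_\sigma w
   =G_\sigma\bigl(\sigma^2x_m+S(Mx)_m\bigr),\\
 \widetilde y_m&=y_m+\dot\zeta_mSG_\sigma v
   =G_\sigma\bigl(\sigma^2y_m+S(M'^Ty)_m\bigr).
\end{align*}
The same fact shows that, for every $e\in\R^n$,
\begin{equation}
 \|(e^T\widetilde x_m)_{m\ge0}\|\le\|e\|_\sigma\nu,\qquad
 \|(e^T\widetilde y_m)_{m\ge0}\|\le\|e\|_\sigma\nu'.
 \label{eq:second}
\end{equation}

We claim that
\begin{equation}
 \|\dot\xi\|\,\|\dot\zeta\|\le5\nu\nu'/\sigma.
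 \label{eq:claim}
\end{equation}
If $\rho_\sigma(w,v)\ge1/4$, this follows by multiplying the inequalities in
\eqref{eq:first}. Otherwise $\Phi_\sigma(w,v)\ge3/4$ gives
$(1-2s)^2\ge5/16$. Since $|s'-s|\le3\eps\le1/100$, either $1-2s\ge1/2$ or
$2s'-1\ge1/2$.

In the first case, $|1-s|-|s|\ge1/2$ and
$v^T\widetilde x_m=(1-s)\xi_m+s\xi_{m+1}$. The triangle inequality and
\eqref{eq:second} give
\[
 \|\dot\xi\|\le2\|(\xi_m)_{m\ge0}\|\le4\|v\|_\sigma\nu.
\]
In the second case, $|s'|-|1-s'|\ge1/2$ and
$w'^T\widetilde y_m=s'\zeta_{m-1}+(1-s')\zeta_m$. Hence
\[
 \|\dot\zeta\|\le2\|(\zeta_m)_{m\ge-1}\|\le4\|w'\|_\sigma\nu'
 \le5\|w\|_\sigma\nu'.
\]
In each case one of the inequalities in \eqref{eq:first} completes the proof
of \eqref{eq:claim}.

Substituting $y_m=\widetilde y_m-\dot\zeta_mSG_\sigma v$ in \eqref{eq:rows}
yields
\[
 \langle y,(M'-M)x\rangle
 =\sum_{m\ge0}\dot\xi_m(w'-w)^T\widetilde y_m
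 -(s'-s)\sum_{m\ge0}\dot\xi_m\dot\zeta_m.
\]
The first sum is at most $2\eps\nu\nu'/\sigma$ in modulus, by
\eqref{eq:first} and \eqref{eq:second}. The second term is at most
$15\eps\nu\nu'/\sigma$, by \eqref{eq:sdrift} and \eqref{eq:claim}.
\end{proof}

To turn this estimate into a factorization, we use Arveson's distance formula
\cite{Arveson} for a finite nest, which also follows by repeated application
of Parrott's theorem \cite{Parrott}. Let $F_i$ and $E_j$ be finite orthogonal
decompositions of the identity on two Hilbert spaces, with the same range of
integer indices. Write $F_{\le l}=\sum_{i\le l}F_i$, and similarly for other
partial sums. For a bounded operator $B$, there is an operator $B'$ with
\[
 F_iB'E_j=F_iBE_j\quad(i\le j),\qquad
 \|B'\|=\max_l\|F_{\le l}BE_{\ge l}\|.
\]
After reindexing, the same holds for the blocks $i>j$ and the corners
$F_{>l}BE_{\le l}$. For real spaces, one takes the real part of a complex
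completion.

\begin{lemma}[From the scale estimate to a factorization]
\label{lem:factor}
Let $M$ and $M'$ be bounded operators between two real Hilbert spaces, with
$M$ invertible. Suppose \eqref{eq:bilinear} holds with a constant $c$ for all
$x$, $y$, and $\sigma>0$. Then
\[
 M'-M=XM+M'Y,\qquad \|X\|\le11c,\qquad \|Y\|\le8c,
\]
for some operators $X$ and $Y$.
\end{lemma}

\begin{proof}
Put $Z=M'-M$, $P=(M^TM)^{1/2}$, and $Q=(M'M'^T)^{1/2}$. Choose integers
$j_0<j_1$ such that $P\succeq2^{j_0}I$ and both $P$ and $Q$ have norm less
than $2^{j_1+1}$. For $j_0\le j\le j_1$, let $E_j$ and $F_j$ be the spectral
projectors of $P$ and $Q$ for $[2^j,2^{j+1})$, except that $F_{j_0}$
corresponds to $[0,2^{j_0+1})$. Below, $Q^{-1}$ acts only on the range of
$F_{>j_0}$. Taking $\sigma^2=2\cdot4^l$ and $\sigma=2^{l+1}$ in
\eqref{eq:bilinear} gives, respectively,
\[
 \|F_{\le l}ZP^{-1}E_{\ge l}\|\le3c,\qquad
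 \|Q^{-1}F_{>l}ZE_{\le l}\|\le2c.
\]
The distance formula provides $X_0$ and $Y_0$, with $\|X_0\|\le3c$ and
$\|Y_0\|\le2c$, such that $X_0P$ agrees with $Z$ in the blocks $i\le j$ and
$QY_0$ agrees with $Z$ in the blocks $i>j$. Therefore
$Z=(X_0-X_1)P+Q(Y_0-Y_1)$, where
\[
 X_1=\sum_{i\le j}QF_iY_0E_jP^{-1},\qquad
 Y_1=\sum_{i>j}Q^{-1}F_iX_0E_jP.
\]
The blocks of $X_1$ have norm at most $2c\,2^{1-(j-i)}$, and those of $Y_1$
have norm at most $3c\,2^{1-(i-j)}$. A single block diagonal has the norm of
its largest block. Summing over the diagonals gives $\|X_1\|\le8c$ and
$\|Y_1\|\le6c$. By polar decomposition, $P=UM$ and $Q=M'V$ with
$\|U\|,\|V\|\le1$. Take $X=(X_0-X_1)U$ and $Y=V(Y_0-Y_1)$.
\end{proof}

\subsection{An exact CG recurrence for a nearby matrix}

We can now collect the factors from successive steps.

\begin{theorem}[Relative backward stability of CG]
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A$ be
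symmetric positive definite, let $b\ne0$, and execute \eqref{eq:cg} in the
model \eqref{eq:model}. Let $k\ge1$ satisfy
\[
 \delta:=Ck\omega\le\tfrac12,
\]
and suppose that the iteration has not stopped at a zero residual $r_j$ with
$j<k$. Then $a_0,\ldots,a_{k-1}$ are defined and positive. For some integer
$\widehat m\ge1$, there are matrices $L$ and $R$ of order $\widehat mn$ with
\[
 \|L-I\|\le\delta/8,\qquad \|R-I\|\le\delta/8,
\]
such that exact CG for
\[
 \widehat A=\widehat S^T\widehat S,\qquad
 \widehat S=L\,(I_{\widehat m}\otimes A^{1/2})\,R,\qquad
 \widehat b=\col(b,0,\ldots,0),
\]
started from zero, produces the stored coefficients $a_0,\ldots,a_{k-1}$ and
$b_1,\ldots,b_k$. Its residuals $\widehat r_j$ satisfy
\begin{equation}
 \bigl|\|r_j\|-\|\widehat r_j\|\bigr|\le\delta\|\widehat r_j\|,\qquad
 \bigl|\|r_j\|_{A^{-1}}-\|\widehat r_j\|_{\widehat A^{-1}}\bigr|
 \le\delta\|\widehat r_j\|_{\widehat A^{-1}}
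 \label{eq:norms}
\end{equation}
for $0\le j\le k$. The spectrum of $\widehat A$ is contained in
\[
 \Omega_\delta=\bigcup_{i=1}^n\,[(1-\delta)\lambda_i,(1+\delta)\lambda_i].
\]
\end{theorem}

\begin{proof}
Take $C$ large enough that $\omega\le\omega_0$ and $2k\eps\le1/300$.
If $p_j=0$ for a first index $j<k$, apply Lemma~\ref{lem:local} with
$\ell=2j+1$. Then $w_\ell=0$ and $\eta_\ell=0$, contrary to
Lemma~\ref{lem:drift}. Thus all these directions are nonzero, the step
lengths are positive, and the lemmas apply with $\ell=2k$.

The operator $M_0$ is invertible. If $M_i$ is invertible,
Lemmas~\ref{lem:advance}--\ref{lem:factor} give
\[
 M_{i+1}^T=(I+X_i)M_i(I-Y_i)^{-1}W_i,\qquad
 \|X_i\|\le187\eps,\quad\|Y_i\|\le136\eps,
\]
so $M_{i+1}$ is invertible as well. Define the orthogonal operators
\[
 \mathcal U=O_0O_2\cdots O_{2k-2},\qquad
 \mathcal V=O_1O_3\cdots O_{2k-1}.
\]
Each step multiplies by factors within $O(\eps)$ of orthogonal operators.
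After $2k$ steps,
\[
 M_{2k}=L_0M_0R_0,\qquad
 \|L_0-\mathcal V^T\|+\|R_0-\mathcal U\|=O(k\eps).
\]

We next restore the stored coefficients. Set $\theta_{2k}=1$ and determine
$\theta_{2k-1},\ldots,\theta_0$ from
$\theta_{l-1}\theta_l=\widehat\beta_l/\beta_l$. If $r_k=0$, then
$\widehat\beta_{2k}=\beta_{2k}=0$ and we take the last ratio to be one.
Each $|\log\theta_l|$ is at most $2k\eps$. Replace $z^{(l)}$ by
$\theta_lz^{(l)}$ in \eqref{eq:M} for $i=2k$, including in $\zeta_{-1}$, and
call the resulting operator $\widehat M$. This multiplies $M_{2k}$ on both
sides by diagonal operators within $O(k\eps)$ of the identity. Hence
\begin{equation}
 \widehat S:=\mathcal V\widehat M\mathcal U^T=L(I\otimes S)R,\qquad
 \|L-I\|+\|R-I\|=O(k\eps).
 \label{eq:Shat}
\end{equation}

Let $e^{(l)}$, for $l<2k$, be the scalar coordinate vectors, and let
$e^{(2k)}\in\cH_{2k}$ be the sequence $(v_{2k},0,0,\ldots)$.
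For $0\le j<k$, with $\widehat\beta_0=0$,
\[
 \widehat Me^{(2j)}=\widehat\beta_{2j}e^{(2j-1)}
   +\widehat\beta_{2j+1}e^{(2j+1)},\qquad
 \widehat M^Te^{(2j+1)}=\widehat\beta_{2j+1}e^{(2j)}
   +\widehat\beta_{2j+2}e^{(2j+2)}.
\]
Substitution in the CG recurrence shows inductively that exact CG for
$\widehat M^T\widehat M$ and $\|b\|e^{(0)}$ has coefficients $a_j,b_{j+1}$,
with residuals and directions
\[
 \widehat r_j=(-1)^j\|b\|(b_1\cdots b_j)^{1/2}e^{(2j)},\qquad
 \widehat M\widehat p_j=(-1)^ja_j^{-1/2}\|\widehat r_j\|\,e^{(2j+1)}.
\]
By Lemma~\ref{lem:advance}, $\mathcal U$ maps $\|b\|e^{(0)}$ to
$(b,0,0,\ldots)$. The same coefficients are therefore obtained for
$\widehat A=\widehat S^T\widehat S$ with this right-hand side.
Equation \eqref{eq:coef} gives
$\|r_j\|=e^{O(k\eps)}\|\widehat r_j\|$.

To compare the other norms, put
\[
 \psi_j=\|S^{-1}v_{2j}\|^2,\qquad
 \widehat\psi_j=\|\widehat M^{-T}e^{(2j)}\|^2.
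\]
Then $\|r_j\|_{A^{-1}}^2=\psi_j\|r_j\|^2$ and
$\|\widehat r_j\|_{\widehat A^{-1}}^2=\widehat\psi_j\|\widehat r_j\|^2$.
Write $\eta=\eta_{2k}$, so that $|\eta|\le6k\eps$. Substitution in
\eqref{eq:M} shows that the solution of $\widehat M^Ty=e^{(2k)}$ has zero
scalar coordinates and
\[
 y_m=\frac{(-\eta)^m}{(1-\eta)^{m+1}}S^{-1}v_{2k}\qquad(m\ge0).
\]
Thus $\widehat\psi_k=\psi_k/(1-2\eta)$. For $j<k$, the energy identity of
exact CG \cite[Theorem~6:1]{HS} gives
\begin{equation}
 \widehat\psi_j=a_j+b_{j+1}\widehat\psi_{j+1}.
 \label{eq:energy}
\end{equation}
For the computed vectors, \eqref{eq:rec} gives
\[
 S^{-1}w_{2j+1}'=(v_{2j+1}-\beta_{2j+2}S^{-1}v_{2j+2})+g_{2j+1}.
\]
The vector in parentheses has squared norm
$1-2\eta_{2j+2}+\beta_{2j+2}^2\psi_{j+1}\ge1/2$. Letting $\sigma\to0$ in
\eqref{eq:adm} shows that the left side has squared norm
$e^{O(\eps)}\beta_{2j+1}^2\psi_j$. Hence
\[
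 \psi_j=e^{O(\eps)}\bigl(a_j(1-2\eta_{2j+2})+b_{j+1}\psi_{j+1}\bigr).
\]
All terms here and in \eqref{eq:energy} are nonnegative. Backward induction
gives
\[
 |\log(\psi_j/\widehat\psi_j)|
 \le\max_{l\le k}|\log(1-2\eta_{2l})|+O((k-j)\eps)=O(k\eps).
\]
For sufficiently large $C$, this proves \eqref{eq:norms}, and
\eqref{eq:Shat} gives the stated bounds on $L$ and $R$.

It remains to reduce the dimension. Regard the CG vectors as elements of
$\ell^2\otimes\R^n$ by means of $\mathcal U$. Let $z$ run through
$\widehat p_0,\ldots,\widehat p_{k-1}$ and
$\widehat A^{-1}\widehat r_0,\ldots,\widehat A^{-1}\widehat r_k$.
Every element of $\ell^2\otimes\R^n$ lies in $\mathcal K\otimes\R^n$ for some
subspace $\mathcal K$ of dimension at most $n$. We can therefore choose a
finite-dimensional $\mathcal K$, containing the first coordinate vector of
$\ell^2$, such that $\mathcal K\otimes\R^n$ contains all the vectors
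\[
 z,\qquad Rz,\qquad \widehat Sz,\qquad L^T\widehat Sz,\qquad \widehat Az.
\]
This space is invariant under $I\otimes S$. Compressing $L$ and $R$ to it does
not increase their distance from the identity, and leaves each $\widehat Az$
unchanged. The CG coefficients and both residual norms are preserved.
An orthonormal basis of $\mathcal K$ that begins with the first coordinate
vector gives the stated matrices.

Finally, each singular value of $\widehat S$ lies between $(1-\delta/8)^2$
and $(1+\delta/8)^2$ times the corresponding singular value of
$I_{\widehat m}\otimes S$. Squaring gives the spectral inclusion.
\end{proof}

\begin{corollary}[Relative accuracy of the Ritz values]
\label{cor:ritz}
Under the hypotheses of Theorem~\ref{thm:main}, let $B_k$ be the upper
bidiagonal matrix with diagonal
$\widehat\beta_1,\widehat\beta_3,\ldots,\widehat\beta_{2k-1}$ and
superdiagonal $\widehat\beta_2,\ldots,\widehat\beta_{2k-2}$. Let
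$(\theta,z)$ be an eigenpair of $B_k^TB_k$ with $\|z\|=1$. Then
$(1-\delta)\lambda_1\le\theta\le(1+\delta)\lambda_n$, and for some $i$,
\[
 |\theta-\lambda_i|\le\delta\lambda_i+\frac{\sqrt{b_k}}{a_{k-1}}|z_k|.
\]
\end{corollary}

\begin{proof}
The matrix $B_k^TB_k$ is the exact Lanczos matrix for $\widehat A$ and
$\widehat b$, and the last term is the norm of the exact Ritz residual.
The spectrum of $\widehat A$ lies in $\Omega_\delta$.
\end{proof}

The singular values of a bidiagonal matrix can be computed to high relative
accuracy \cite{DK}, so this information can be recovered from the stored
coefficients. Some condition on $u\chi$ is needed in Theorem~\ref{thm:main},
since the zero-denominator example in \cite{Sinha} has $\chi\le81/(8u)$.
When $\chi$ is comparable with $\kappa$, absolute intervals may be shorter
than ours at the upper end of the spectrum. Prolubnikov \cite{Prol} reports
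different CG histories for diagonal and nondiagonal matrices with the same
eigenvalues. The theorem gives one reason for such differences, since
diagonalizing a test matrix replaces $\chi$ by one.

\section{Convergence and precision bounds}

\subsection{The true error and a sufficient precision}

For $\delta\le1/2$, define
\[
 \mu_k(\delta)=\min_{\deg\pi\le k,\ \pi(0)=1}\
 \max_{\lambda\in\Omega_\delta}|\pi(\lambda)|.
\]
Theorem~\ref{thm:main} bounds the stored residual in terms of this quantity.
We estimate the residual gap as in \cite{G97}, but in the $A^{-1}$-norm.

\begin{theorem}[Convergence on relative intervals]
\label{thm:conv}
The constant $C$ can be chosen so that, under the hypotheses of
Theorem~\ref{thm:main},
\[
 \|r_k\|_{A^{-1}}\le3\mu_k(\delta)\|r_0\|_{A^{-1}},\qquad
 \|b-Ax_k-r_k\|_{A^{-1}}\le\delta\|x_*\|_A.
\]
In particular,
$\|x_*-x_k\|_A\le(3\mu_k(\delta)+\delta)\|x_*\|_A$.
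\end{theorem}

\begin{proof}
Apply \eqref{eq:exact} to $\widehat A$ and use \eqref{eq:norms} at $j=0$ and
$j=k$. Since $(1+\delta)/(1-\delta)\le3$, this gives the first bound.

Put $\Gamma_j=b-Ax_j-r_j$, so that $\Gamma_0=0$. The iterate update is
$x_{j+1}=(I+\Theta_j)x_j+a_j(I+\Theta_j')p_j$, with diagonal perturbations of
norm at most $\gamma_2$. Together with \eqref{eq:updates}, this gives
\[
 \Gamma_{j+1}-\Gamma_j
 =-A\Theta_jx_j-a_jA\Theta_j'p_j-\Delta_jr_j+a_jE_jp_j.
\]
By Lemma~\ref{lem:scaled}, the $A^{-1}$-norm of the right side is at most
\[
 O(\omega)\bigl(\|x_j\|_A+a_j\|p_j\|_A+\|r_j\|_{A^{-1}}\bigr).
\]
The energy error of exact CG is nonincreasing, so \eqref{eq:norms} gives
$\|r_j\|_{A^{-1}}\le3\|x_*\|_A$. Equations \eqref{eq:coef},
\eqref{eq:norms}, and \eqref{eq:energy} give
\[
 a_j\|p_j\|_A=O(\sqrt{a_j}\,\|\widehat r_j\|)
 =O(\|\widehat r_j\|_{\widehat A^{-1}})=O(\|x_*\|_A).
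\]
Also $\|x_j\|_A\le4\|x_*\|_A+\|\Gamma_j\|_{A^{-1}}$. Therefore
\[
 \|\Gamma_{j+1}\|_{A^{-1}}
 \le(1+O(\omega))\|\Gamma_j\|_{A^{-1}}+O(\omega)\|x_*\|_A,
\]
and $\|\Gamma_k\|_{A^{-1}}=O(k\omega)\|x_*\|_A$. Increasing $C$ preserves
Theorem~\ref{thm:main} and proves the second bound.
\end{proof}

\begin{corollary}[Two sufficient precisions]
\label{cor:bits}
Let $0<\tau\le1/2$, and let $k$ be either of
\[
 k_1=\bigl\lceil\sqrt\kappa\,\ln(12/\tau)\bigr\rceil,\qquad
 k_2=2\lceil\log_2(6/\tau)\rceil\,\lceil\log_2(4\kappa)\rceil^{\,n-1}.
\]
If $Ck\omega\le\tau/2$, then \eqref{eq:cg} reaches an iterate with
$\|x_*-x_j\|_A\le\tau\|x_*\|_A$ within $k$ steps. With pairwise summation,
this condition holds for $k_1$ with
\[
 p=\tfrac12\log_2\kappa+\log_2\chi
   +O\bigl(\log\log(4n\kappa)+\log(1/\tau)\bigr).
\]
With any summation order, it holds for $k_2$ with
\[
 p=(n-1)\log_2\lceil\log_2(4\kappa)\rceil+\log_2(n\chi)+O(\log(1/\tau)).
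\]
\end{corollary}

\begin{proof}
If the iteration stops early at a zero residual, the gap bound proves the
assertion. Otherwise it suffices to show that $\mu_k(1/2)\le\tau/6$.
The set $\Omega_{1/2}$ lies in an interval whose endpoints have ratio
$3\kappa$. The Chebyshev estimate \cite[Sec.~6.11.3]{Saad} gives
$\mu_k(1/2)\le2e^{-k/\sqrt\kappa}$, which settles the case $k=k_1$.

For $k_2$, put $t=\lceil\log_2(6/\tau)\rceil$ and
$g=\lceil\log_2(2\kappa)\rceil$, and define
\[
 \pi(\lambda)=\prod_{i=1}^n(1-\lambda/\lambda_i)^{m_i},\qquad
 m_i=t+g\sum_{l<i}m_l.
\]
On $[\lambda_i/2,3\lambda_i/2]$, the modulus of $1-\lambda/\lambda_l$ is at
most $2^g$ for $l<i$, at most $1/2$ for $l=i$, and at most one for $l>i$.
Hence $|\pi|\le2^{-t}\le\tau/6$ on $\Omega_{1/2}$. The degree is
$t((1+g)^n-1)/g\le k_2$.

The precision estimates follow from \eqref{eq:omega}. For pairwise
summation, $\omega=O(u\chi\log(2n\kappa))$.
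\end{proof}

Sinha \cite{Sinha} shows that $\log_2\kappa-O(1)$ bits are necessary for
general positive definite matrices of order two. Theorem~\ref{thm:example}
gives the same requirement for Lanczos--Galerkin on diagonal matrices.
Corollary~\ref{cor:bits} shows that CG needs much less when $\chi$ is bounded.

\subsection{Lower bounds in the relative error model}

A single error pattern shows that these conclusions are close to the limits
of the model. Put $K=1/(2u)$, which is an integer.

\begin{proposition}[Step lengths that are always rounded up]
\label{prop:lower}
Suppose every operation in \eqref{eq:cg} is exact, except that the division
forming each $a_j$ has relative error $+u$.
\begin{enumerate}
\item[(a)] Let $n=1$, $A=b=1$, and $k\le K$. Every positive definite matrix
on which exact CG reproduces $a_0,\ldots,a_{k-1}$ has an eigenvalue at most
$1-(k-1)u$.
\item[(b)] There is a diagonal system of order $K+1$ with $\kappa=u^{-2}$
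for which every iterate satisfies $\|x_*-x_j\|_A>\frac12\|x_*\|_A$.
\item[(c)] The same inequality holds for every iterate when
$A=\diag(2^{-20/u},1)$ and $b=(1,u)^T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $r_j=b-Ax_j$ and $a_j\|p_j\|_A^2=(1+u)\|r_j\|^2$. Induction in
\eqref{eq:cg} gives
\begin{equation}
 p_j^Tr_j=(1-ju)\|r_j\|^2,\qquad
 \|r_j\|_{A^{-1}}^2-\|r_{j+1}\|_{A^{-1}}^2
 =a_j\|r_j\|^2\bigl(1-(2j+1)u\bigr).
 \label{eq:inflated}
\end{equation}
The error increases from step $K$ onward, for as long as the iteration is
defined. In (b) and (c) it is thus enough to consider $j\le K$.

In (a), $p_j=(1-ju)r_j$ and $a_j=(1+u)/(1-ju)^2$, and no $r_j$ with $j\le K$
vanishes. In exact CG, $\|\widehat p_j\|\ge\|\widehat r_j\|$, so $1/a_j$ is
at least the smallest eigenvalue. Take $j=k-1$.

For (b), use the classical extremal spectrum \cite{G79}. Let the eigenvalues
be the $K+1$ extreme points of the degree-$K$ Chebyshev polynomial on
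$[1,u^{-2}]$, and let $\pi_i$ be their Lagrange basis polynomials.
Interpolating the Chebyshev polynomial at zero gives
\[
 \Lambda:=\sum_i|\pi_i(0)|=\cosh\Bigl(K\ln\frac{1+u}{1-u}\Bigr)<2.
\]
Choose the $i$th component of $b$ to be $(\lambda_i|\pi_i(0)|/\Lambda)^{1/2}$,
so that $\|b\|_{A^{-1}}=1$. For $j\le K$, we have $r_j=\pi(A)b$ with
$\deg\pi\le K$ and $\pi(0)=1$. The Cauchy--Schwarz inequality gives
$1=\sum_i\pi_i(0)\pi(\lambda_i)\le\Lambda\|r_j\|_{A^{-1}}$.

For (c), put $\lambda=2^{-40K}$ and denote components by a second subscript.
Define
\[
 t_j=\frac{p_{j,2}r_{j,2}}{\|r_j\|^2},\qquad
 t_j'=\frac{p_{j,1}r_{j,1}}{\|r_j\|^2}=1-ju-t_j,\qquad
 \phi_j=\frac{\lambda p_{j,1}^2}{\|p_j\|_A^2}.
\]
While $t_j$ and $t_j'$ are nonzero, the recurrence gives
\begin{gather*}
 r_{j+1,1}=r_{j,1}\Bigl(1-\frac{(1+u)\phi_j}{t_j'}\Bigr),\qquad
 r_{j+1,2}=r_{j,2}\Bigl(1-\frac{(1+u)(1-\phi_j)}{t_j}\Bigr),\\
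 t_{j+1}=t_j-(1+u)(1-\phi_j)+\frac{r_{j+1,2}^2}{\|r_{j+1}\|^2}
 \in[\,t_j-2,\ t_j-u+2\phi_j\,].
\end{gather*}
Initially $u^2/2\le t_0\le u/4$, $t_0'\ge1/2$, and
$\phi_0\le\lambda/u^2\le u/8$. Suppose $1\le j\le K$ and $\phi_i\le u/8$
for $i<j$. Then $-2i\le t_i\le-iu/2$ and $1/2\le t_i'\le2/u$ for
$1\le i\le j$. It follows that
\[
 r_{j,1}\ge1-\frac{5ju}{16}>\frac34,\qquad
 |r_{j,2}|\le\frac5u\prod_{i=1}^K\Bigl(1+\frac{8K}i\Bigr)
 =\frac5u\binom{9K}K\le\frac5u2^{9K}.
\]
Since $1/u\le2^K$,
\[
 \phi_j\le\lambda\Bigl(\frac{t_j'r_{j,2}}{t_jr_{j,1}}\Bigr)^2
 \le729\,u^{-6}2^{-22K}\le\frac u8,
\]
which completes the induction. Thus $\|r_j\|_{A^{-1}}^2>9/(16\lambda)$ for
$j\le K$, while $\|b\|_{A^{-1}}^2\le2/\lambda$.
\end{proof}

Part (a) shows that the interval width in Theorem~\ref{thm:main} must grow
linearly with $k$. For the other parts, fix the tolerance $1/2$ and an upper
bound $\kappa$ on the condition number. For diagonal matrices of order at most
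$\kappa$ with pairwise summation, part (b) and Corollary~\ref{cor:bits} show
that the least precision guaranteeing this tolerance in the model is
\[
 \tfrac12\log_2\kappa+O(\log\log\kappa).
\]
For diagonal matrices of order two, part (c) and the same corollary give
\[
 \log_2\log_2\kappa+O(1).
\]
The error pattern is permitted by \eqref{eq:model}, and therefore limits any
analysis based on that model alone. We do not claim that rounding to nearest
produces it.

\section{Conclusions}

The coupled recurrences of Hestenes and Stiefel have a backward stability
property that the three-term Lanczos recurrence lacks. When $knu\chi$ is
small and the relative error model applies, their coefficients and residual
norms are described by a multiplicative perturbation of copies of $A^{1/2}$.
Each eigenvalue is enclosed by an interval proportional to its own size.
The scaled condition number accounts for the contrast between the two CG
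examples in \cite{Sinha}, one a breakdown at $\kappa\approx1/u$ and the other
a success at $\kappa\ge16/u^2$.

For bounded $\chi$ and a fixed tolerance, the relative intervals halve the
leading term of the precision needed for the Chebyshev rate. In fixed
dimension they reduce the precision needed for convergence to a double
logarithm of $\kappa$. Both rates are attained in the relative error model.
Whether they are attained under rounding to nearest remains open, as does
the sharp coefficient of the double logarithm for $n\ge3$.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{Simons} N. Amsel et al. Linear systems and eigenvalue problems:
open questions from a Simons workshop. arXiv:2602.05394, 2026.

\bibitem{Arveson} W. Arveson. Interpolation problems in nest algebras.
\emph{J. Funct. Anal.}, 20:208--233, 1975.

\bibitem{BF} Z. Bai and R. W. Freund. A symmetric band Lanczos process based
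on coupled recurrences and some applications. \emph{SIAM J. Sci. Comput.},
23:542--562, 2001.

\bibitem{BCM} T. Bake, E. Carson, and Y. Ma. Forward and backward error bounds
for a mixed precision preconditioned conjugate gradient algorithm.
arXiv:2510.11379.

\bibitem{Chen} T. Chen. A simple stability analysis of the Lanczos algorithm
in finite precision arithmetic. arXiv:2608.21268, 2026.

\bibitem{DK} J. Demmel and W. Kahan. Accurate singular values of bidiagonal
matrices. \emph{SIAM J. Sci. Statist. Comput.}, 11:873--912, 1990.

\bibitem{DV} J. Demmel and K. Veseli\'c. Jacobi's method is more accurate than
QR. \emph{SIAM J. Matrix Anal. Appl.}, 13:1204--1245, 1992.

\bibitem{EI} S. C. Eisenstat and I. C. F. Ipsen. Relative perturbation
techniques for singular value problems. \emph{SIAM J. Numer. Anal.},
32:1972--1988, 1995.

\bibitem{G79} A. Greenbaum. Comparison of splittings used with the conjugate
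gradient algorithm. \emph{Numer. Math.}, 33:181--193, 1979.

\bibitem{G89} A. Greenbaum. Behavior of slightly perturbed Lanczos and
conjugate-gradient recurrences. \emph{Linear Algebra Appl.}, 113:7--63, 1989.

\bibitem{G97} A. Greenbaum. Estimating the attainable accuracy of recursively
computed residual methods. \emph{SIAM J. Matrix Anal. Appl.}, 18:535--551,
1997.

\bibitem{HS} M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for
solving linear systems. \emph{J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem{Higham} N. J. Higham. \emph{Accuracy and Stability of Numerical
Algorithms}, second edition. SIAM, 2002.

\bibitem{MV} J. Moser and A. P. Veselov. Discrete versions of some classical
integrable systems and factorization of matrix polynomials.
\emph{Comm. Math. Phys.}, 139:217--243, 1991.

\bibitem{MMS} C. Musco, C. Musco, and A. Sidford. Stability of the Lanczos
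method for matrix function approximation. In \emph{Proc. SODA}, 2018.

\bibitem{P80} C. C. Paige. Accuracy and effectiveness of the Lanczos algorithm
for the symmetric eigenproblem. \emph{Linear Algebra Appl.}, 34:235--258, 1980.

\bibitem{P10} C. C. Paige. An augmented stability result for the Lanczos
Hermitian matrix tridiagonalization process. \emph{SIAM J. Matrix Anal.
Appl.}, 31:2347--2359, 2010.

\bibitem{PS} C. C. Paige and M. A. Saunders. LSQR: an algorithm for sparse
linear equations and sparse least squares. \emph{ACM Trans. Math. Software},
8:43--71, 1982.

\bibitem{Parrott} S. Parrott. On a quotient norm and the Sz.-Nagy--Foia\c s
lifting theorem. \emph{J. Funct. Anal.}, 30:311--328, 1978.

\bibitem{Prol} A. Prolubnikov. Impact of metric characteristics of the matrix
graph on the convergence of the conjugate gradient method. arXiv:2610.15393,
2026.

\bibitem{Saad} Y. Saad. \emph{Iterative Methods for Sparse Linear Systems},
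second edition. SIAM, 2003.

\bibitem{ST22} D. \v Simonov\'a and P. Tich\'y. When does the Lanczos algorithm
compute exactly? \emph{Electron. Trans. Numer. Anal.}, 55:547--567, 2022.

\bibitem{Sinha} M. Sinha. Finite-precision symmetric Krylov methods: exact
rounding examples, block Paige identities, and a variable-block Lanczos model.
arXiv:2609.08066, 2026.

\bibitem{ST02} Z. Strako\v s and P. Tich\'y. On error estimation in the
conjugate gradient method and why it works in finite precision computations.
\emph{Electron. Trans. Numer. Anal.}, 13:56--80, 2002.

\end{thebibliography}
\endgroup

\end{document}
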